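# Ballooning Bandits with an Unknown and Unobserved Arrival Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a ballooning multi-armed bandit (BL-MAB), a new arm may arrive in each of $T$ rounds, and regret is measured against the best arm available so far. The guarantees of Ghalme et al. require the arrival time of the best arm to have a parametric tail. The parameter must be known, or estimated from recorded arrival times, which bandit feedback does not supply. We remove these assumptions and determine the price of doing so. Over any sequence of $n$ instances, our algorithm sees only its own rewards. Its regret is within a constant factor of the optimal rate for a known tail, plus $O(T\log n)$. We prove that the additive term is tight. Consequently, $\Theta(\sqrt T\log T)$ instances are necessary and sufficient to match the known-tail rate for all tails at once. We also show that the price falls to $\Theta(T)$ if the arrival times are revealed, and rises to $\Theta(T\log^2 n)$ if $n$ is unknown.

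## 1 Introduction

A multi-armed bandit algorithm must divide its rounds between arms that it knows little about and arms that have paid well. In the ballooning model of Ghalme, Dhamal, Jain, Gujar and Narahari [1], there can be as many arms as rounds, so most arms must go untried. Regret is then linear in the worst case. Their algorithm, BL-Moss, runs Moss [3] on the first $\alpha T$ arms. It has sub-linear regret when the best arm tends to arrive early and $\alpha$ is tuned to the tail of its arrival time.

To see why this tuning is hard to learn, consider two platforms. On the first, arm 1 is always the best. On the second, a much better arm occasionally arrives after round $\alpha T$. BL-Moss collects the same data on both, however long it is deployed, and these data say that the best arm always comes first. Correcting the mistake requires pulling arms that are believed to be useless. We determine how much regret must be spent in this way.

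### 1.1 Motivation

The main application in [1] is a question and answer platform, where each question is an instance and each answer is an arm. Since a platform hosts many questions, Section 7.1 of [1] proposes to tune $\alpha$ from earlier ones. That proposal makes three assumptions:

1. The tail belongs to a known one-parameter family, sub-exponential or sub-Pareto.
2. The arrival times of the best arms in different instances are i.i.d.
3. These arrival times are observed for the earlier instances.

It uses $T^2\ln(2/\delta)/(2\mu^2)$ observations to estimate the mean arrival time within $\mu$ with confidence $1-\delta$. The resulting bounds can still lose a power of $T$ that depends on $\mu$.

The third assumption is the most demanding. Identifying the best of $T$ noisy arms takes more than $T$ pulls, and arbitrarily many when their qualities are close. Designing an algorithm that learns the tail is left open in [1].

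### 1.2 Our Contributions

Our benchmark is a quantity $\Phi$, defined in Section 2. Up to a constant factor and an additive $O(\sqrt T)$, it is the best regret per instance that can be guaranteed when the tail is known.

- We give an algorithm, BL-Audit, that needs none of the three assumptions. Its total regret on any sequence of $n$ instances is $O(n\Phi+T\log 2n)$ (Theorems 2 and 3). No gap between the qualities is required.
- We show that the term $T\log n$ is necessary, even for i.i.d. instances with noiseless rewards (Theorem 1).
- We find, up to constants, the number of instances needed to adapt to an unknown sub-Pareto exponent below 1 (Theorem 4).
- We determine what it is worth to observe the arrival times, or to know $n$ (Theorems 5 and 6).

The additive prices are listed below. Each is tight up to a constant factor and a term $O(n\sqrt T)$, which $n\Phi$ already absorbs.

| Information beyond $T$ and the learner's own rewards | Price |
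|---|---|
| $n$, and the best arm's arrival time after each instance | $\Theta(T)$ |
| $n$ only | $\Theta(T\log n)$ |
| none | $\Theta(T\log^2 n)$ |

Section 2 defines the model and Section 3 proves the lower bound. Section 4 collects the tools for the algorithm, which we analyze in Section 5. Section 6 treats the two extensions. Related work and open questions are in Sections 7 and 8.

## 2 The Model

For convenience, let the horizon $T$ be even. An *instance* has arms $1,\dots,T$, and arm $j$ is available from round $j$ onwards. Each pull of arm $j$ gives an independent reward from a fixed distribution on $[0,1]$, whose mean $q_j$ is the arm's *quality*. Write $q^\star=\max_jq_j$, and let $X=\min\{j:q_j=q^\star\}$ be the arrival time of the best arm.

The model of [1] also allows rounds without an arrival. If round $j$ is such a round, we treat $j$ as another name for arm 1. This changes neither $X$ nor the regret.

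The learner plays $n$ instances in succession, each for $T$ rounds, and observes only the rewards of the arms it pulls. An instance may be random and may depend on everything that happened in earlier instances. If $a_{i,t}$ is the arm pulled in round $t$ of instance $i$, the regret is
$$\mathcal R_n=\mathbb E\sum_{i=1}^n\sum_{t=1}^T\Big(\max_{j\le t}q_{i,j}-q_{i,a_{i,t}}\Big).$$
We drop the index $i$ when it is clear. For a non-negative vector $b$, we write $|b|=\sum_jb_j$.

### 2.1 Arrival of the Best Arm

For $m\ge0$, let $B_m=\{2^m,\dots,2^{m+1}-1\}$. Define
$$p_m=\frac1n\sum_{i=1}^n\mathbb P(X_i\in B_m),\qquad \Phi(p)=\sum_{m\ge0}\min\Big\{Tp_m,\ \sqrt{2^mTp_m}\Big\}.$$
The first entry of the minimum is the cost of ignoring block $B_m$, and the second is the cost of exploring it. Each term is at least $p_m\sqrt T$, so $\Phi(p)\ge\sqrt T$.

The next proposition justifies $\Phi$ as a benchmark. Its proof, in Appendix A, adapts a construction of Lattimore [2].

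**Proposition 1.** *Let $X$ be any random variable on $\{1,\dots,T\}$, and let $p_m=\mathbb P(X\in B_m)$. There is a distribution over instances whose best arm arrives stochastically no later than $X$, and on which every algorithm has regret at least $(\Phi(p)-5\sqrt T)/350$ per instance. This holds even if the algorithm knows the distribution.*

**Definition 1.** Let $C\ge1$ and $A\ge0$. An algorithm is *$(C,A)$-competitive* if $\mathcal R_n\le Cn\Phi(p)+A$ on every sequence of $n$ instances.

## 3 Lower Bound on Regret

A rare good arm could be hidden in any of about $\log n$ blocks. We show that a competitive algorithm must spend $\Omega(T)$ pulls on each of them.

**Theorem 1.** *Let $\Lambda=(32C)^2$, $T\ge4\Lambda^2$ and $4\le n\le T$. If an algorithm is $(C,A)$-competitive, even only on i.i.d. sequences, then*
$$A+Cn\sqrt T\ \ge\ \frac{T\log_2n}{32\Lambda}.$$

*Proof.* We construct the instances, bound the exploration of one block, and then sum over the blocks.

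**Step 1.** All rewards are deterministic. In the *null instance*, arm 1 pays $1/2$ and the other arms pay $0$.

Let $k$ be a power of two with $2\le k\le T/4$, and let $0<r\le1$. The sequence $\mathcal J(k,r)$ is obtained by modifying $n$ null instances independently. In each, with probability $r$, a uniformly random arm in $[k,2k)$ is *planted* and pays $1$.

Run the algorithm on $n$ null instances. Let $f_i$ be the fraction of the arms in $[k,2k)$ that it pulls in instance $i$. Put $F=\sum_if_i$ and $s_k=k\,\mathbb EF$. Every such pull costs $1/2$, so the regret of this run satisfies
$$\mathcal R^{\rm null}_n\ge\frac12\sum_ks_k.\tag{1}$$

**Step 2.** Small regret on $\mathcal J(k,r)$ forces $s_k$ to be large.

**Claim 1.** *If the regret on $\mathcal J(k,r)$ is at most $nrT/8$, then $s_k\ge\frac k4\min\{n,1/r\}$.*

*Proof.* Fix the algorithm's random bits. Its run on $\mathcal J(k,r)$ coincides with the null run unless the null run pulls an arm that is planted. The probability that instance $i$ has a planted arm and the runs coincide is therefore
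$$r(1-f_i)\prod_{i'\ne i}(1-rf_{i'})\ \ge\ r(1-f_i-rF).$$
On this event, instance $i$ loses at least $1/2$ in each of at least $T/2$ rounds. Summing over $i$ and averaging over the random bits, the regret is at least
$$\frac{nrT}4\Big(1-\Big(\frac1n+r\Big)\frac{s_k}k\Big).$$
Hence $(1/n+r)s_k/k\ge1/2$, which gives the claim. ∎

**Step 3.** Put $A'=A+Cn\sqrt T$. The null sequence has $\Phi=\sqrt T$, so $\mathcal R_n^{\rm null}\le A'$. We may assume $A'\le T\sqrt n/32$, since otherwise the theorem holds.

Take a power of two $k\in[T/(\Lambda\sqrt n),\,T/\Lambda]$, and let $r=\Lambda k/T$. Then $2\le k\le T/4$ and $r\le1$. The sequence $\mathcal J(k,r)$ has $\Phi\le\sqrt T+k\sqrt\Lambda$. Since $n\Lambda k\ge T\sqrt n\ge32A'$, its regret is at most
$$A'+Cnk\sqrt\Lambda=A'+\frac{n\Lambda k}{32}\le\frac{nrT}{16}.$$
Claim 1 gives $s_k\ge\frac14\min\{nk,T/\Lambda\}=T/(4\Lambda)$. There are at least $\lfloor\frac12\log_2n\rfloor\ge\frac14\log_2n$ such values of $k$. The theorem follows from (1). ∎

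## 4 Preliminaries

### 4.1 Concentration Inequalities

We use two standard facts.

**Property 1.** *Let $S(s)$ be the sum of the first $s$ terms of an i.i.d. sequence in $[0,1]$ with mean $q$. For $a,z>0$,*
$$\mathbb P\big(\exists s:\ S(s)\le(q-z)s-a\big)\le e^{-8az}.$$

Indeed, $\exp\big(8z(qs-S(s))-8z^2s\big)$ is a supermartingale by Hoeffding's lemma. On the stated event it reaches $e^{8az}$, so Ville's inequality applies.

**Property 2 (Azuma–Hoeffding).** *For $H$ adaptively chosen pulls, let $M$ be the sum of the rewards minus the sum of the qualities of the pulled arms. Then $\mathbb P(M\ge x)\le e^{-2x^2/H}$ for $x>0$. Also, $\mathbb EM^2\le H/4$.*

### 4.2 An Index Rule with Budgets

A *budget vector* is a non-increasing vector $b\in[0,\infty)^T$. Suppose that $b_1\ge1$, and call arm $j$ *eligible* if $b_j\ge1$.

The rule $\textsf{Index}(b)$ first pulls each eligible arm once, in the round in which it arrives. Afterwards it pulls an eligible arm that maximizes
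$$\frac{S_j(N_j)+b_j}{N_j}.$$
Here $N_j$ is the number of pulls of arm $j$ so far, and $S_j(s)$ is the sum of its first $s$ rewards.

This is a form of optimistic initialization [13]. Its guarantee is of the same type as that of Unbalanced Moss [2]. We need it for the realized reward, so we include the proof.

**Lemma 1.** *Let $L$ be the average reward of $\textsf{Index}(b)$ over the first $H$ rounds. For every eligible arm $j$,*
$$\mathbb E(q_j-L)_+\le\frac{2|b|}H+\frac1{8b_j}.$$

*Proof.* Draw the rewards in advance, and let $V=\min\{1,\inf_{s\ge1}(S_j(s)+b_j)/s\}$.

Suppose that arm $a$ is pulled $N\ge2$ times. Just before its last pull, its index was at least that of arm $j$, and hence at least $V$. Therefore
$$S_a(N)\ge S_a(N-1)\ge(N-1)V-b_a\ge NV-2b_a.$$
The bound $S_a(N)\ge NV-2b_a$ also holds for an eligible arm with $N\le1$. Summing over the eligible arms gives $L\ge V-2|b|/H$.

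By Property 1, $\mathbb P(V<q_j-z)\le e^{-8b_jz}$. Integrating over $z>0$ gives $\mathbb E(q_j-V)_+\le1/(8b_j)$. ∎

## 5 The BL-Audit Algorithm and Regret Analysis

### 5.1 The BL-Audit Algorithm

The algorithm carries a budget vector from one instance to the next. It plays the first half of each instance with these budgets. In the second half, it may *audit* the arms in order of arrival, looking for the first one that does clearly better than the reward just obtained. A successful audit raises the budgets. The algorithm never tries to identify the best arm.

> **Algorithm 1: BL-Audit**
>
> **Input:** $T$ and $n$. Put $H=T/2$ and $\eta=1/256$.
>
> Set $b_j=n$ for $j\le T/n^2$ and $b_j=0$ otherwise. Replace $b_1$ by $\max\{b_1,1\}$.
>
> **For each instance:**
>
> 1. Run $\textsf{Index}(b)$ for $H$ rounds. Let $L$ be the average reward.
> 2. Draw a *level* $Y\in\{\frac12,\frac14,\dots\}$ with $\mathbb P(Y=y)=y$, and an independent $U$ uniform on $(0,1)$. Set $\kappa=\big\lfloor\min\{TY^2/8,\ TY/(nU)\}\big\rfloor$.
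> 3. *(Audit.)* For $j=1,\dots,\kappa$, and while rounds remain, pull arm $j$ repeatedly. Drop it at the first $s$ for which its $s$ audit rewards sum to less than $(L+2Y)s-1/Y$.
> 4. If the audit used all $H$ remaining rounds, let $J$ be the last arm pulled. Add $\delta(Y,J)$ to each of $b_1,\dots,b_{2J}$, where $\delta(y,k)=\eta\max\{T/(nk),\,1/y\}$.
> 5. Otherwise, in each remaining round, repeat a uniformly random one of the $H$ pulls of line 1.

Since $\kappa\le T/32$, all audited arms are available. The vector $b$ stays non-increasing in $j$, and its entries never decrease over time.

For $1\le k\le Ty^2/8$, put
$$\pi(y,k)=\mathbb P(Y=y,\ \kappa\ge k)=\min\Big\{y,\ \frac{Ty^2}{nk}\Big\}.$$
The increment $\delta$ is chosen so that
$$\pi(y,k)\cdot nk\,\delta(y,k)=\eta Ty.\tag{2}$$
The factor $nk\delta$ measures the cost of keeping $k$ raised budgets for $n$ instances. The right side is a small fraction of the reward that the audit shows was missed. Balancing an expected investment against a current loss is the idea behind Meyerson's algorithm for online facility location [8]. Here the loss is hidden, and the learner must also pay to detect it.

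### 5.2 Regret Analysis of BL-Audit

Fix an instance and define its *shortfall* $\rho=(q^\star-L)_+$. Let $\mathbb P'$ and $\mathbb E'$ be conditional on the instance and on all play up to the end of line 1.

Draw the audit rewards of every arm in advance, independently of $(Y,U)$. Let $J_y$ be the last arm that an audit at level $y$ would pull if it ran for $H$ rounds with no limit $\kappa$. The budgets are raised exactly when $J_Y\le\kappa$, and in that case $J=J_Y$.

We first record what an audited arm earns. Suppose it is pulled $s$ times at level $y$. It was not dropped after $s-1$ pulls, and $L+2y\le2\le1/y$. Its audit rewards therefore sum to at least
$$(L+2y)(s-1)-1/y\ \ge\ (L+2y)s-2/y.\tag{3}$$

**Lemma 2.** *Let $1\le k\le Ty^2/8$.*

*(a) If $q_j\le L+y$ for all $j\le k$, then $\mathbb P'(J_y\le k)\le e^{-Ty^2/4}\le e^{-2}$.*

*(b) If $q_k\ge L+3y$, then $\mathbb P'(J_y>k)\le e^{-8}$.*

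*Proof.* (a) If $J_y\le k$, then by (3) the $H$ audit rewards sum to at least
$$(L+2y)H-2k/y\ge(L+3y/2)H.$$
The corresponding qualities sum to at most $(L+y)H$. Apply Property 2 with $x=Hy/2$, and note that $Ty^2\ge8$.

(b) The event requires arm $k$ to be dropped. Apply Property 1 with $z=y$ and $a=1/y$. ∎

The next lemma shows that audits are cheap, so that only the shortfall remains to be controlled.

**Lemma 3.** *The regret in one instance is at most $T\,\mathbb E\rho+\sqrt T+2T(1+\ln n)/n$.*

*Proof.* The regret is at most the expectation of $Tq^\star$ minus the total reward. Line 1 earns $HL$. By (3), an audit of $\tau$ rounds earns at least $L\tau-2\kappa/Y$.

Each round of line 5 has conditional mean reward $\bar q$, the average quality of the pulls in line 1. Property 2 gives $H\,\mathbb E|L-\bar q|\le\sqrt T$. Hence the regret is at most $T\,\mathbb E\rho+\sqrt T+2\,\mathbb E[\kappa/Y]$. Finally,
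$$\mathbb E\frac\kappa Y=\sum_y\frac1y\sum_{1\le k\le Ty^2/8}\pi(y,k)\le\sum_y\frac1y\int_0^{Ty}\min\Big\{y,\frac{Ty^2}{nv}\Big\}\,dv=\frac{T(1+\ln n)}n\sum_yy,$$
and the levels sum to 1. ∎

We now show that the budgets grow by only a small fraction of the shortfall.

**Lemma 4.** *Let $G$ be the increase of $|b|$ in one instance. Then $n\,\mathbb E'G\le4\eta T\rho+2\eta\sqrt T$.*

*Proof.* By independence and (2),
$$n\,\mathbb E'G=\sum_y\sum_{1\le k\le Ty^2/8}\mathbb P'(J_y=k)\,\pi(y,k)\,2nk\,\delta(y,k)=2\eta T\sum_yy\,\mathbb P'(J_y\le Ty^2/8).$$
The levels $y<\rho$ contribute at most $2\rho$ to the last sum.

If $y\ge\rho$, every arm has quality at most $L+y$. The probability is zero when $Ty^2<8$. Otherwise Lemma 2(a) bounds it by $e^{-Ty^2/4}\le4/(3Ty^2)$. These levels contribute at most
$$\frac4{3T}\sum_{y\ge\sqrt{8/T}}\frac1y\le\frac8{3T}\sqrt{\frac T8}\le\frac1{\sqrt T}.\qquad∎$$

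Our main theorem compares BL-Audit with every fixed budget vector $u$. With the convention $1/0=\infty$, define the cost of $u$ on instance $i$ as
$$c_i(u)=|u|+T\min\Big\{1,\ \min_j\big(q_i^\star-q_{i,j}+1/u_j\big)\Big\}.$$
Up to a constant, this is the regret bound that Lemma 1 gives for the budgets $u$.

**Theorem 2.** *There is a universal constant $C_0$ such that, for every sequence of instances and every budget vector $u$, BL-Audit satisfies*
$$\mathcal R_n\le C_0\Big(\mathbb E\sum_{i=1}^nc_i(u)+T(1+\ln n)\Big).$$

*Proof.* Write $c_i=c_i(u)$, $\Gamma=\mathbb E\sum_ic_i$ and $D=T\,\mathbb E\sum_i\rho_i$. Let $b^{\rm end}$ be the final budget vector.

We will show that a large shortfall makes the audit raise budgets that are below those of $u$. The total amount of such progress is bounded.

**Step 1: Ordinary shortfalls.** Let $j_i$ minimize $q^\star_i-q_{i,j}+1/u_j$. If this minimum is at least 1, then $c_i\ge T$. Otherwise, since $u$ is non-increasing,
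$$c_i\ge j_iu_{j_i}+T/u_{j_i}\ge2\sqrt{j_iT}.$$
In both cases $c_i\ge\sqrt T$, so $\Gamma\ge\max\{n|u|,n\sqrt T\}$.

Put $z_i=2c_i/T+1/n$. Whenever $z_i<1$, we have
$$q_i^\star-q_{i,j_i}\le z_i,\qquad 1/z_i\le\min\{u_{j_i},n\},\qquad j_i\le Tz_i^2/16.\tag{4}$$

If $z_i<1$, let $k_i$ be the number of arms with $b_j\ge1/z_i$ at the start of instance $i$. These are the arms $1,\dots,k_i$, and they are all eligible. Put
$$\sigma_i=\Big(\max_{j\le k_i}q_{i,j}-L\Big)_+,$$
with $\sigma_i=0$ if $k_i=0$ or $z_i\ge1$. The best of these $k_i$ arms is determined before the instance is played. Applying Lemma 1 to it gives
$$T\,\mathbb E\sigma_i\le4\,\mathbb E|b^{\rm end}|+T\,\mathbb Ez_i/8.\tag{5}$$

Let $\mathcal E_i$ be the event $\rho_i\ge8\max\{z_i,\sigma_i\}$. Outside $\mathcal E_i$, we have $\rho_i\le8z_i+8\sigma_i$.

**Step 2: Large shortfalls.** Define caps $\bar b_j$ and a potential $W$ by
$$\bar b_j=2u_{\lceil j/2\rceil}+\frac T{nj}\mathbf 1\{j>T/n^2\},\qquad W=n\sum_{j=1}^T\min\{b_j,\bar b_j\}.$$
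The potential is non-negative and never decreases. It always satisfies
$$W\le4n|u|+T(1+2\ln n).\tag{6}$$

Suppose that $\mathcal E_i$ occurs, which is determined at the end of line 1. Then $z_i\le1/8$, so (4) applies. Choose the level $y$ with $\rho_i/8<y\le\rho_i/4$, and note that $y>\max\{z_i,\sigma_i\}$.

Every arm $j\le k_i$ has quality at most $L+y$. On the other hand,
$$q_{i,j_i}\ge L+\rho_i-z_i\ge L+3y.$$
Thus $k_i<j_i\le Ty^2/8$. Lemma 2 now gives
$$\mathbb P'(k_i<J_y\le j_i)\ge1-e^{-2}-e^{-8}\ge4/5.\tag{7}$$

Consider an update at level $y$ with $k_i<J\le j_i$, and an arm $j$ with $J\le j\le2J$. Since $j>k_i$ and $\lceil j/2\rceil\le j_i$, its budget before the update satisfies
$$b_j<1/z_i\le\min\{u_{\lceil j/2\rceil},n\}.$$
In particular $b_j<n$, which by the initialization forces $j>T/n^2$. Moreover, $1/J\le2/j$ and $1/y<1/z_i$ give
$$\delta(y,J)\le\frac{\eta T}{nJ}+\frac\eta y\le\frac T{nj}+u_{\lceil j/2\rceil}.$$
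So $b_j\le\bar b_j$ after the update, and $W$ increases by at least $nJ\delta(y,J)$.

By (2) and (7), the conditional expected increase of $W$ is at least $\frac45\eta Ty\ge\eta T\rho_i/10$. Summing over the instances and using (6), we obtain
$$T\,\mathbb E\sum_i\rho_i\mathbf 1_{\mathcal E_i}\le\frac{10}\eta\Big(4n|u|+T(1+2\ln n)\Big).\tag{8}$$

**Step 3: Combining the bounds.** We have $T\,\mathbb E\sum_iz_i=2\Gamma+T$. Inequalities (5) and (8) therefore give
$$D\le9(2\Gamma+T)+32n\,\mathbb E|b^{\rm end}|+2560\big(4\Gamma+T(1+2\ln n)\big).$$
Initially $|b|\le T/n+1$, so Lemma 4 gives
$$n\,\mathbb E|b^{\rm end}|\le T+n+4\eta D+2\eta n\sqrt T.$$
After substitution, the coefficient of $D$ on the right is $128\eta=1/2$. Since $D\le nT$ is finite, we may rearrange. Using $n\le n\sqrt T\le\Gamma$, we get
$$D\le20600\,\Gamma+10240\,T(1+\ln n).$$
By Lemma 3, $\mathcal R_n\le D+n\sqrt T+2T(1+\ln n)$. The theorem follows with $C_0=21000$. ∎

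**Theorem 3.** *On every sequence of instances, BL-Audit satisfies*
$$\mathcal R_n\le3C_0\,n\Phi(p)+C_0T(1+\ln n).$$

*Proof.* Let $v_m=\sqrt{Tp_m/2^m}$ if this number is at least 1, and let $v_m=0$ otherwise. Take
$$u_j=\sum_{m:\,j<2^{m+1}}v_m.$$
This vector is non-increasing, and $|u|\le\sum_m2^{m+1}v_m\le2\Phi(p)$. If $X_i\in B_m$, then $u_{X_i}\ge v_m$. Choosing $j=X_i$ in the definition of $c_i(u)$ gives
$$\mathbb E\sum_ic_i(u)\le n|u|+n\sum_mTp_m\min\{1,1/v_m\}\le3n\Phi(p).$$
Now apply Theorem 2. ∎

#### 5.2.1 Sub-exponential tails

Suppose that $\mathbb P(X_i>t)\le e^{-\lambda t}$ for all $i$ and $t$. Then $p_m\le e^{-\lambda2^{m-1}}$ for $m\ge1$, and
$$\Phi(p)\le\sqrt T\Big(1+\sum_{m\ge1}2^{m/2}e^{-\lambda2^{m-2}}\Big)=O\Big(\sqrt{T(1+1/\lambda)}\Big).$$

#### 5.2.2 Sub-Pareto tails

Suppose that $\mathbb P(X_i>t)\le t^{-\beta}$ for all $i$ and $t$. Then $p_m\le2^{-(m-1)\beta}$. In $\Phi$, use the square root when $2^m\le T^{1/(1+\beta)}$ and the linear term otherwise. The geometric sums give
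$$\Phi(p)=\begin{cases}O(T^{1/(1+\beta)})&\text{if }\beta<1,\\ O(\sqrt T\log T)&\text{if }\beta=1,\\ O(\sqrt T)&\text{if }\beta>1.\end{cases}\tag{9}$$
The constant in the first case is uniform over compact subintervals of $(0,1)$.

BL-Audit does not use the fact that the tail is sub-Pareto. The next theorem shows that, for $\beta<1$, using it would not speed up adaptation.

**Theorem 4.** *Fix $0<\beta_0<\beta_1<1$, and put $n^\star=T^{\beta_1/(1+\beta_1)}\ln T$. If $n\ge n^\star$, BL-Audit has regret $O(nT^{1/(1+\beta)})$ under every sub-Pareto tail with $\beta\in[\beta_0,\beta_1]$. Conversely, fix $C\ge1$. Any algorithm with regret at most $CnT^{1/(1+\beta)}$ under all these tails requires $n=\Omega(n^\star)$ as $T\to\infty$.*

*Proof.* The first statement follows from Theorem 3 and (9), because $(1+\ln n)/n$ is decreasing.

For the converse, put $M=(8C)^{1/\beta_0}$. There are $\Omega(\log T)$ powers of two $k$ with
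$$8CT^{1/(1+\beta_1)}<k\le T^{1/(1+\beta_0)}/(2M).$$
Each satisfies $2k=T^{1/(1+\beta)}/M$ for some $\beta\in[\beta_0,\beta_1]$.

With $r=(2k)^{-\beta}$, the sequence $\mathcal J(k,r)$ has a sub-Pareto tail with exponent $\beta$. Its regret is at most $CnT^{1/(1+\beta)}\le nrT/8$. Since $k/r\ge T/(2M^2)$, Claim 1 gives
$$s_k\ge\tfrac14\min\{nk,\ T/(2M^2)\}.$$
The null sequence has exponent $\beta_1$, so (1) gives $\sum_ks_k\le2CnT^{1/(1+\beta_1)}$. This is smaller than $nk/4$ for each of our values of $k$, so each of them has $s_k\ge T/(8M^2)$. Summing yields $nT^{1/(1+\beta_1)}=\Omega(T\log T)$. ∎

### 5.3 Important Observations

**Observation 1.** *Matching the rate $\Phi(p)$ for all $p$ takes $\Theta(\sqrt T\log T)$ instances.*

If $n\ge\sqrt T\ln T$, then $T(1+\ln n)=O(n\sqrt T)$. Theorem 3 then gives $\mathcal R_n=O(n\Phi(p))$. Conversely, for $n\ge4$ and fixed $C$, Theorem 1 with $A=0$ gives $n/\log n=\Omega(\sqrt T)$, that is, $n=\Omega(\sqrt T\log T)$.

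From this point on, the regret per instance is of smaller order than the bounds proved for BL-Moss with a *known* parameter. Those bounds are $O(\sqrt{T\log T})$ for fixed $\lambda$ and $O(T^{(1+\beta)/(1+2\beta)})$ for fixed $\beta$.

**Observation 2.** *The best arm itself need not arrive early.*

In Theorem 2, take $u_j=\sqrt{T/k}$ for $j\le k$ and $u_j=0$ otherwise. Then
$$\mathcal R_n=O\Big(\min_k\Big\{n\sqrt{kT}+T\sum_i\mathbb E\big(q_i^\star-\max_{j\le k}q_{i,j}\big)\Big\}+T\log2n\Big).$$
Thus BL-Audit matches the guarantee of BL-Moss with the best cutoff, and a late arm is charged only for the quality it adds. For example, with i.i.d. uniform qualities the best arm arrives uniformly, yet $k=\lceil T^{1/3}\rceil$ gives $O(nT^{2/3}+T\log2n)$.

## 6 Extensions

We now vary the information given to the learner. As before, $\Lambda=(32C)^2$ and $A'=A+Cn\sqrt T$.

### 6.1 Observed Arrival Times

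Suppose that $X_i$ is revealed at the end of instance $i$, as assumed in [1]. This saves exactly the logarithm.

**Theorem 5.** *With revealed arrival times, there is a $(12,16T)$-competitive algorithm. Every $(C,A)$-competitive algorithm satisfies $A+Cn\sqrt T\ge T/(8\Lambda)$.*

*Proof.* **Upper bound.** Before an instance, let $N'_m$ count the earlier arrival times in $B_m$. Let $v_m=\sqrt{T(1+N'_m)/(n2^m)}$ if this number is at least 1, and let $v_m=0$ otherwise. Run $\textsf{Index}(b)$ for all $T$ rounds with
$$b_j=\mathbf 1\{j=1\}+\sum_{m:\,j<2^{m+1}}v_m.$$
By Lemma 1, the regret in this instance is at most $2|b|+T\min\{1,1/b_X\}$.

Let $N_m$ be the final counts, and put $F_m=\min\{TN_m,\sqrt{2^mTnN_m}\}$. There are three contributions.

- If $N_m\ge1$, then $n2^mv_m\le2F_m$ at all times, because $v_m\le v_m^2$ and $1+N'_m\le2N_m$.
- If $N_m=0$, then $v_m$ is positive only when $2^m\le T/n$. The quantities $n2^mv_m$ for these blocks sum to at most $4T$.
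- In the $h$-th instance with $X\in B_m$, we have $T\min\{1,1/b_X\}\le\min\{T,\sqrt{2^mTn/h}\}$. These terms sum to at most $2F_m$.

Hence $\mathcal R_n\le10\,\mathbb E\sum_mF_m+16T+2n$. Jensen's inequality gives $\mathbb E\sum_mF_m\le n\Phi(p)$, and $2n\le2n\Phi(p)$.

**Lower bound.** The claim is immediate if $n>T/(2\Lambda)$. Otherwise, let $k$ be the largest power of two not exceeding $T/(\Lambda n)$, and consider $\mathcal J(k,1/n)$.

Define $f_i$ and $s_k$ as in Section 3. Until the first planted instance ends, the revealed times agree with those of the null run. With the random bits fixed, instance $i$ is the first planted instance and its planted arm is missed with probability at least $(1-f_i)/(en)$. Therefore
$$\frac T{4e}\Big(1-\frac{s_k}{kn}\Big)\le\mathcal R_n\le A'+C\sqrt{kTn}\le A'+\frac T{32}.$$
If $s_k\le kn/2$, this gives $A'\ge T/70$. Otherwise, (1) gives $A'\ge kn/4\ge T/(8\Lambda)$. ∎

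### 6.2 Unknown Number of Instances

We return to unobserved arrival times. Not knowing $n$ costs exactly one more logarithm.

**Theorem 6.** *There is an algorithm that does not know $n$ and satisfies $\mathcal R_n=O(n\Phi(p)+T\log^22n)$ for every $n$. Conversely, let $T\ge4\Lambda^2$ and $16\le n\le T$. If one algorithm is $(C,A)$-competitive for every number of instances up to $n$, then*
$$A+Cn\sqrt T\ge\frac{T(\log_2n)^2}{512\Lambda}.$$

*Proof.* **Upper bound.** Restart BL-Audit on runs of $1,2,4,\dots$ instances. For the analysis, complete the last run with null instances. This cannot reduce the regret, and the total length stays below $2n$.

For a run of length $h$, let $N_m$ be the expected number of arrival times in $B_m$. Its benchmark in Theorem 3 is
$$\sum_m\min\{TN_m,\sqrt{2^mThN_m}\}.$$
By the Cauchy–Schwarz inequality, this expression is superadditive in $(h,N)$. The added instances contribute only to $N_0$, so the benchmarks of the runs sum to at most $\sqrt2\,n\Phi(p)+2n\sqrt T\le4n\Phi(p)$. Their additive terms sum to $O(T\log^22n)$.

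**Lower bound.** We may assume $A'\le Tn^{1/4}/32$, since otherwise the bound holds. Take powers of two $h\in[\sqrt n,n/2]$ and $k\in[T/(\Lambda\sqrt h),T/\Lambda]$, and let $r=\Lambda k/T$.

Present $h$ null instances, followed by $h$ instances drawn as in $\mathcal J(k,r)$. Since $h\Lambda k\ge32A'$, the regret on these $2h$ instances is at most
$$A'+2Chk\sqrt\Lambda\le\frac{3h\Lambda k}{32}\le\frac{hrT}8.$$

Apply Claim 1 to the algorithm's play on instances $h+1,\dots,2h$, and sum over $k$ as in Theorem 1. On the null sequence, these instances alone have regret at least
$$\frac{T\log_2h}{32\Lambda}\ge\frac{T\log_2n}{64\Lambda}.$$
There are at least $\frac18\log_2n$ values of $h$, and their ranges of instances are disjoint. The total null regret is at most $A'$, which proves the bound. ∎

## 7 Additional Related Work

Later work on arriving arms replaces the tail condition of [1] by other structure within a single instance. Qi et al. [11] use side observations from arms with similar means. Zheng, Xu and Yang [10] assume a known bound on the number of arms and conditions on how the gaps evolve. Neither learns an arrival distribution.

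Lattimore [2] characterized the regret bounds that can be achieved simultaneously against different arms. Our single-instance ingredients, Proposition 1 and Lemma 1, are variants of his results. Hadiji [7] and Zhu and Nowak [6] showed that adapting to an unknown hardness parameter within one instance can cost a power of $T$. Our lower bounds hide a good arm in a similar way, and measure how this cost accumulates over many instances. The rule of staying with an arm until it fails a test resembles the strategies of Berry et al. [9] for infinitely many arms.

The closest work across instances is on bandit meta-learning. Azizi et al. [4] compete with the best $M$ of $K$ arms and, like us, explore in randomly chosen tasks. In our notation, their general bound is
$$\tilde O\big(nM\sqrt{MT}+Tn^{2/3}(M^4K)^{1/3}\big).$$
Their sharper bounds assume that the best arms can be identified within a task.

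Khodak et al. [5] bound the regret by an entropy of the estimated best arms, or of the true best arms under a gap assumption. The former bounds require $n\ge K^2/T$.

Both works allow unordered arms and adversarial rewards, which we do not. With $K=T$, however, these bounds say nothing until $n$ is at least of order $T$. By using the order of arrival, BL-Audit reaches the known-tail rate after $\sqrt T\log T$ instances.

## 8 Discussion and Future Work

A learner facing a sequence of ballooning bandits does not need a parametric tail, identically distributed instances, or records of when the best arms arrived. Doing without all three costs a constant factor and an additive $\Theta(T\log n)$. This is comparable to giving up the reward of about $\log n$ of the $n$ instances.

Three questions remain. First, our constant $C_0$ is large and has not been optimized. Theorem 1 lets the additive term shrink like $1/C^2$ as the competitive factor $C$ grows, and we do not know whether this dependence is attainable. Second, the lower bound in Theorem 6 uses a change of distribution, so the extra logarithm may be avoidable for i.i.d. instances. Third, the audit compares the two halves of an instance and therefore relies on stationary rewards. Rewards that change within an instance would need a different test.

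## Appendix A: Omitted Proofs

*Proof of Proposition 1.* We use two results from [12, Lemma 15.1 and Theorem 14.2].

- If two instances differ only at arm $j$, the divergence between the laws of their histories equals the divergence between the two reward distributions of arm $j$, times its expected number of pulls in the first instance.
- For any event $E$, we have $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$.

Given $X\in B_m$, let $Z$ be uniform on $B_{m-2}$ if $m\ge3$, and let $Z=1$ otherwise. Then $Z\le X$ and $Z\le T/2$. For $j\ge2$, put
$$w_j=T\,\mathbb P(Z=j),\qquad\gamma_j=\tfrac14\min\{1,w_j^{-1/2}\}.$$

All rewards are Bernoulli. In instance $\mathcal I_1$, let $q_1=1/2$ and $q_j=1/2-\gamma_j$ for $j\ge2$. Instance $\mathcal I_j$ differs from it only in that $q_j=1/2+\gamma_j$. Draw $\mathcal I_1$ with probability $1/2$ and $\mathcal I_Z$ otherwise. The best arm then arrives no later than $X$.

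Let $N_j$ be the number of pulls of arm $j$, and let $\mathbb P_j$ and $\mathbb E_j$ refer to $\mathcal I_j$. If $w_j>0$, arm $j$ is the best available arm of $\mathcal I_j$, by a margin of at least $\gamma_j$, for at least $T/2$ rounds. The regret is therefore at least
$$\sum_{j\ge2}\frac{\gamma_j}2\Big(\mathbb E_1N_j+\frac{w_j}4\,\mathbb P_j(N_j<T/4)\Big).$$

If $\mathbb E_1N_j\ge1/(16\gamma_j^2)$, the $j$-th term is at least $1/(32\gamma_j)\ge\sqrt{w_j}/8$.

Otherwise $\mathrm{KL}(\mathbb P_1,\mathbb P_j)\le1$, because the two Bernoulli distributions have divergence at most $16\gamma_j^2$. Also, $w_j\le T$ gives $\mathbb E_1N_j\ge\frac{w_j}4\mathbb P_1(N_j\ge T/4)$. The $j$-th term is then at least
$$\frac{\gamma_jw_j}{16e}=\frac{\min\{w_j,\sqrt{w_j}\}}{64e}.$$

In both cases the last bound holds. Finally, the first three terms of $\Phi(p)$ sum to at most $5\sqrt T$, so
$$\sum_{j\ge2}\min\{w_j,\sqrt{w_j}\}=\sum_{m\ge3}\min\Big\{Tp_m,\sqrt{2^{m-2}Tp_m}\Big\}\ge\frac{\Phi(p)-5\sqrt T}2.$$
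Since $128e<350$, the bound follows for one instance. For i.i.d. instances, earlier play acts only as independent randomness, so the bound applies to each of them. ∎
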